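# Gossip Learning with Linear Models: A Square-Root Law for the Worst-Case Speedup of Merging

Claude

*Autonomous unpublished manuscript*

**Abstract**—In gossip learning, linear models travel through a network with one record per node and are averaged when they meet. Ormándi, Hegedűs and Jelasity observed that merging speeds up learning, but their convergence bound is no better than the sequential one. We determine the worst-case speedup. Suppose that the records lie in the unit ball, their second moment matrix has norm at most σ², and a classifier of norm 1/γ has small hinge loss, with σ ≥ 4γ. To reach a small constant training error, independent gradient walks need Θ(1/γ²) cycles, even with weighted voting over any number of walks. With merging the number is Θ(σ/γ²), so the gain is the square root of the effective dimension 1/σ². The lower bound for merging covers bounded monotone updates, including hinge and logistic ones, whose step size at most doubles from one update to the next. It holds with O(1/σ²) nodes under perfect matching, and in sufficiently large networks under uniform peer sampling. The original P2PegasosMU attains it under perfect matching, and a constant step size attains it under uniform sampling with synchronous cycles. Updating only once every O(log(2/σ)) cycles reduces the cost to O(σ² log(2/σ)/γ²).

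**Keywords**—P2P; gossip; bagging; stochastic gradient descent; lower bounds

## I. Introduction

Gossip learning [1] trains a classifier in a peer-to-peer network whose nodes each own a single record. A node averages the last two models it received, performs a gradient step on its record, and forwards the result. The relevant cost is the number of cycles, in each of which every node sends one model.

In the experiments of [1], merging accelerates learning by orders of magnitude. The explanation offered there is that a merged model imitates a weighted vote over exponentially many models. Weighted voting over independent walks, called WB1, is treated as the ideal that gossip learning approximates. The convergence theorem of [1] bounds the average regret along a path by G²(log t + 1)/(2λt), where G bounds the subgradients and λ is the regularization parameter. This is the sequential bound, and it shows no benefit from merging.

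We ask how large the benefit can be. Let σ² bound the largest eigenvalue of the second moment matrix of the data. For isotropic unit vectors, 1/σ² is the dimension. Suppose that 4γ ≤ σ ≤ 1 and that some classifier of norm 1/γ has hinge loss at most 0.001. Table I lists the cycles needed for an expected training error of 0.01. The entries are worst cases over such data sets and over network sizes n ≥ 1/σ², for the update rules of Section IV with tuned step sizes.

**Table I. Worst-case number of cycles.**

| Method | Cycles | When σ = 4γ |
|---|---|---|
| Independent walks, with or without weighted voting | Θ(1/γ²) | Θ(1/γ²) |
| Merging, with an update at every visit and steps that at most double | Θ(σ/γ²) | Θ(1/γ) |
| Merging, with pauses between updates | O(σ² log(2/σ)/γ²) | O(log(1/γ)) |

The contributions are as follows: (1) under perfect matching, we prove a time-averaged rate O(σ/(λt)) for P2PegasosMU when t ≥ 1/σ, and show that it is tight when λ ≤ σ²/160; (2) we prove that tuning within our class of rules and weighted voting cannot improve on σ/γ² cycles; (3) we show that WB1 can be polynomially slower than the protocol for which it was the ideal; and (4) we show that periodic pauses of logarithmic length are necessary and sufficient to replace σ by σ², up to a logarithmic factor.

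Section II fixes the model and Section III reviews earlier work. Section IV presents the protocol and the intuition. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

## II. Data and System Model

Node $i\in\{1,\dots,n\}$ holds a labeled record $(x_i,y_i)$. We write $z_i=y_ix_i$ and assume

$$\|z_i\|\le1,\qquad \frac1n\sum_i z_iz_i^T\preceq\sigma^2I,\qquad \sigma\le1 .$$

By the Cauchy–Schwarz inequality, for every vector $e$ and all $\psi_i\in[0,1]$,

$$\frac1n\sum_i|\langle e,z_i\rangle|\le\sigma\|e\|,\qquad \Big\|\frac1n\sum_i\psi_iz_i\Big\|\le\sigma. \tag{1}$$

Let $\ell_i(w)=\max\{0,1-\langle w,z_i\rangle\}$, and let $L$ be the average of the $\ell_i$. The SVM objective is $f(w)=\frac\lambda2\|w\|^2+L(w)$, with minimizer $w^\star$. The *error* of $w$ is the fraction of records with $\langle w,z_i\rangle\le0$, which is at most $L(w)$. The data set is *$(\gamma,\sigma,\varepsilon)$-regular* if, in addition, some $w^\circ$ has $\|w^\circ\|\le1/\gamma$ and $L(w^\circ)\le\varepsilon$.

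Records are placed on the nodes in uniformly random order. Every node sends its model at the start of each cycle, and delivery is completed within the cycle. Peers are chosen independently in each cycle, in one of two ways, both considered in [1].

- **Perfect matching.** Senders are assigned to receivers by a uniformly random permutation.
- **Uniform sampling.** Each sender independently picks one of the $n$ nodes uniformly. Messages are lost independently with a common probability of at most 1/2, and arrivals are processed in random order.

## III. Background and Related Work

*Gossip learning.* P2PegasosMU [1] combines the Pegasos update [2] with merging. Later work compares gossip learning with federated learning empirically [3].

*Data-dependent rates.* Takáč, Bijral, Richtárik and Srebro [4] proved a rate of order $(1/b+\sigma^2)/(\lambda t)$ for Pegasos with centralized mini-batches of size $b$. General analyses of nonsmooth consensus optimization, such as [5], do not depend on $\sigma$.

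The closest work is by Bijral, Sarwate and Srebro [6]. For consensus gradient descent on $m$ machines, their bound is of order $(1/m+\sigma\sqrt m)/(\lambda t)$, apart from logarithmic and spectral gap factors. Its best value over $m$ is $\sigma^{2/3}/(\lambda t)$. We use their idea of controlling the effect of disagreement through $\sigma$. For gossip learning we obtain $\sigma/(\lambda t)$ at every network size, and we prove that the first power of $\sigma$ is necessary.

Repeating communication between gradient steps is a known device; see Tsianos and Rabbat [7]. Vogels, Hendrikx and Jaggi [8] explain the benefit of averaging on smooth problems by the larger step sizes it permits.

*Averaging independent models.* Limitations of a single final aggregation are known for the perceptron [9], for convex optimization [10], and for non-interactive learning of large-margin classifiers under privacy or communication constraints [11]. Glasgow, Yuan and Ma [12] derive lower bounds for local gradient descent from the bias of noisy iterates. Our argument also concerns bias, and it uses the familiar fact that noise smooths a loss [13]. It shows that the bias persists even when models are merged before every step.

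## IV. Merging as Noise Reduction: the Basic Idea

Each node stores its freshest model $w_i$ and the last model it received, $m_i$. Both start at zero, with counter zero. In every cycle the node sends $w_i$, and it handles arrivals by Algorithm 1.

**Algorithm 1. Node $i$ receives a model $m$.**

1. $t\leftarrow1+$ the larger of the counters of $m$ and $m_i$
2. $\bar w\leftarrow(m+m_i)/2$
3. $w_i\leftarrow(1-\lambda\eta_t)\bar w+\eta_t\,\psi(\langle\bar w,z_i\rangle)\,z_i$, with counter $t$
4. $m_i\leftarrow m$

Throughout, $\lambda\ge0$, $\eta_t\ge0$ and $\lambda\eta_t\le1$. The function $\psi:\mathbb R\to[0,1]$ is non-increasing, with $\psi(0)\ge1/2$. This covers the hinge, logistic and perceptron updates, but not the unbounded Adaline update.

A rule has *period $K$* if $\eta_t=0$ unless $K$ divides $t$, and

$$\eta_{t+K}\le2\eta_t\quad(t\ge1),\qquad \lambda\eta_t\le\tfrac12\quad(t>K).$$

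P2PegasosMU is the period-one rule with $\psi(a)=\mathbf 1[a<1]$ and $\eta_t=1/(\lambda t)$. Under perfect matching, the counter equals the cycle number.

The following heuristic guides the proofs. Merging damps old noise geometrically, so models differ from each other by about one step, $\eta$. Their margins then differ by about $\sigma\eta$, which permits steps as large as $1/\sigma$. However, merging cannot remove the noise of the most recent updates. That noise can hide which records are misclassified, so that easy and difficult records cause updates equally often. Averaging at the end does not undo the resulting bias. Pausing before an update removes the noise while it still matters.

## V. Upper Bounds

In this section $\psi(a)=\mathbf 1[a<1]$, and step sizes are indexed by the cycle number. This differs from using the counter only in Theorem 2 with $K>1$. The letter $C$ denotes absolute constants. Put

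$$\rho=0.98,\qquad \beta=\sigma^2+\sigma\rho^K,\qquad B_t=\sum_{s\le t}\rho^{t-s}\eta_s .$$

Let $W_t$ be the model of a uniformly random node after cycle $t$.

### A. Disagreement Between Models

Let $p_0$ and $p_1$ be the probabilities that a node receives no message and exactly one message in a cycle. In both communication models, $p_0\le e^{-1/2}$ and $p_1\ge0.3$. Set

$$\alpha=\frac{1-p_0}{1-p_0+p_1/2}\in[2/3,\,0.9].$$

Give each $w_i$ weight $\alpha/n$ and each $m_i$ weight $(1-\alpha)/n$. Let $\mu_t$ and $\Phi_t$ be the weighted mean and variance of these $2n$ vectors after cycle $t$. Let $\mu'_t$ be the mean that would result if the updates of cycle $t$ were omitted. Finally, let $A_t$ be the set of receivers in cycle $t$, and let $\bar w_i$ be the last merged model formed by $i\in A_t$.

**Lemma 1.** *In both communication models:*

*(a) $\mathbb E\Phi_t\le4B_t^2$.*

*(b) $\mathbb E[\mu'_t\mid\text{past}]=\mu_{t-1}$ and $\mathbb E\|\mu'_t-\mu_{t-1}\|^2\le CB_{t-1}^2/n$. Under perfect matching, $\mu'_t=\mu_{t-1}$.*

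*(c) $\mathbb E\frac1n\sum_{i\in A_t}|\langle\bar w_i-\mu_{t-1},z_i\rangle|\le C\sigma B_{t-1}$.*

*Proof.* Condition on the state before cycle $t$. Let $\hat w,\hat m$ and $V_w,V_m$ be the means and variances of the two kinds of stored vectors. Then

$$\Phi_{t-1}=\alpha V_w+(1-\alpha)V_m+\alpha(1-\alpha)\|\hat w-\hat m\|^2 .$$

Without updates, every new stored vector is an old one or an average of two old ones. Hence $\mu'_t=\sum_jc_jw_j+\sum_ic'_im_i$, where the coefficients lie in $[0,2/n]$, sum to one, and are exchangeable within each family. The choice of $\alpha$ gives

$$\mathbb Ec'_i=\frac{(1-\alpha)p_0+\alpha p_1/2}{n}=\frac{1-\alpha}n,$$

and so $\mathbb Ec_j=\alpha/n$. This proves the first claim of (b). Under perfect matching the coefficients are deterministic, which proves the last.

We may write

$$\mu'_t-\mu_{t-1}=\sum_jc_j(w_j-\hat w)+\sum_ic'_i(m_i-\hat m)+\Big(\sum_ic'_i-1+\alpha\Big)(\hat m-\hat w).$$

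By exchangeability, the first sum has second moment $(\mathbb Ec_1^2-\mathbb Ec_1c_2)nV_w\le4V_w/n$. The second is bounded likewise. Under uniform sampling, changing the fate of one message changes $\sum_ic_i'$ by at most $2/n$. Its variance is therefore at most $C/n$, by the Efron–Stein inequality. The total second moment is at most $C\Phi_{t-1}/n$, so (b) follows once (a) is proved.

For (a), apply the identity

$$\Big\|\frac{x+y}2\Big\|^2=\frac{\|x\|^2+\|y\|^2}2-\frac{\|x-y\|^2}4$$

to deviations from $\mu_{t-1}$. The first terms preserve the expected weighted sum of squares. The sender of a node's only message is uniform, so nodes with exactly one message reduce this sum in expectation by

$$\frac{\alpha p_1}4\big(V_w+V_m+\|\hat w-\hat m\|^2\big)\ge\frac{\Phi_{t-1}}{20}.$$

Recentering can only reduce it further. By induction every model satisfies $\lambda\|w\|\le1$, so an update moves it by at most $2\eta_t$. Minkowski's inequality gives $\sqrt{\mathbb E\Phi_t}\le\rho\sqrt{\mathbb E\Phi_{t-1}}+2\eta_t$, proving (a).

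For (c), each of a node's last two messages of the cycle, when it exists, has a uniform sender. By (1) and (a), these messages contribute at most $C\sigma B_{t-1}$. It remains to bound the contribution of stored messages. Let $Q_t=\mathbb E\frac1n\sum_i|\langle m_i-\mu_t,z_i\rangle|$, evaluated after cycle $t$. A stored message survives with probability $p_0$, so

$$Q_t\le p_0Q_{t-1}+C\sigma B_{t-1}+\sigma\,\mathbb E\|\mu_t-\mu_{t-1}\|\le p_0Q_{t-1}+C\sigma B_t .$$

Since $B_{t-1}\le B_t/\rho$ and $p_0/\rho<0.7$, induction gives $Q_t\le C\sigma B_t$. ∎

We will also use the following consequence of the convexity and Lipschitz continuity of the hinge loss. For all $\bar w,\mu,w$,

$$\psi(\langle\bar w,z_i\rangle)\langle z_i,\mu-w\rangle\le\ell_i(w)-\ell_i(\mu)+2|\langle\bar w-\mu,z_i\rangle|. \tag{2}$$

### B. Pegasos

**Theorem 1.** *Use perfect matching and $\lambda>0$. Let $\eta_{kK}=1/(\lambda k)$, with all other steps zero. For every $n$ and every integer $T\ge\rho^K/\sigma$,*

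$$\frac1T\sum_{k=T}^{2T-1}\mathbb Ef(W_{kK-1})-f(w^\star)\le\frac{C\beta}{\lambda T}.$$

*For $K=1$ the algorithm is P2PegasosMU, and the bound is $O(\sigma/(\lambda T))$.*

*Proof.* By (1) and induction, $\hat w$, $\hat m$ and $\mu_t$ have norm at most $\sigma/\lambda$. The optimality condition and (1) give the same bound for $w^\star$.

The mean changes only in update cycles. Consider cycle $t=kK$, and write

$$\mu=\mu_{t-1},\qquad \nu=\frac1n\sum_i\bar w_i,\qquad g=\frac1n\sum_i\psi(\langle\bar w_i,z_i\rangle)z_i .$$

Since $\alpha=2/3$,

$$\mu_t=\mu-\frac2{3\lambda k}(\lambda\nu-g),\qquad\|\lambda\nu-g\|\le2\sigma .$$

Moreover, $\|\nu-\mu\|=\|\hat w-\hat m\|/6\le C\sqrt{\Phi_{t-1}}$. Using $k/j\le1+k-j$ for $j<k$, we also have $B_{t-1}\le C\rho^K/(\lambda k)$.

Let $R_k=\mathbb E\|\mu-w^\star\|^2$ and $F_k=\mathbb Ef(\mu)-f(w^\star)$. Inequality (2), Lemma 1 and $\|\mu-w^\star\|\le2\sigma/\lambda$ give

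$$\mathbb E\langle\lambda\nu-g,\mu-w^\star\rangle\ge F_k+\frac\lambda2R_k-C\sigma B_{t-1}.$$

Expanding the square, we obtain

$$R_{k+1}\le\Big(1-\frac2{3k}\Big)R_k-\frac4{3\lambda k}F_k+\frac{C\beta}{\lambda^2k^2}. \tag{3}$$

Strong convexity gives $F_k\ge\lambda R_k/2$, and so $R_{k+1}\le(1-\frac4{3k})R_k+C\beta/(\lambda k)^2$. Starting from $R_1,R_2\le4\sigma^2/\lambda^2$, induction yields $R_k\le C\beta/(\lambda^2k)$. Summing (3) from $T$ to $2T-1$ now gives $\frac1T\sum_kF_k\le C\beta/(\lambda T)$.

Finally, $f(w)-f(\mu)\le2\sigma\|w-\mu\|+\frac\lambda2\|w-\mu\|^2$. By Lemma 1(a), replacing $\mu$ by $W_{t-1}$ costs at most

$$\frac{C\sigma\rho^K}{\lambda k}+\frac{C\rho^{2K}}{\lambda k^2}.$$

This is at most $C\beta/(\lambda k)$ because $k\ge\rho^K/\sigma$. ∎

### C. Uniform Sampling with Message Loss

**Theorem 2.** *Use either communication model, with $n\ge1/\sigma^2$ and $\lambda=0$. Let $\eta_{kK}=\eta>0$, with all other steps zero. For every $w^\circ$ and $T\ge1$,*

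$$\frac1T\sum_{k=1}^T\mathbb EL(W_{kK-1})\le L(w^\circ)+\frac{C\|w^\circ\|^2}{\eta T}+C\eta\beta .$$

*Proof.* In an update cycle, $\mu_t=\mu'_t+\alpha\eta g$, where $g=\frac1n\sum_{i\in A_t}\psi(\langle\bar w_i,z_i\rangle)z_i$ has norm at most $\sigma$. Also $B_{t-1}\le C\eta\rho^K$. Each node belongs to $A_t$ with probability $1-p_0$, independently of the past. Thus (2) and Lemma 1(c) give

$$\mathbb E\langle g,\mu_{t-1}-w^\circ\rangle\le(1-p_0)\big(L(w^\circ)-\mathbb EL(\mu_{t-1})\big)+C\sigma\eta\rho^K .$$

By Lemma 1(b), the increments $\mu'_s-\mu_{s-1}$ have conditional mean zero. Their second moments sum to at most $C\eta^2/n\le C\eta^2\sigma^2$ per period. Expanding $\mathbb E\|\mu_s-w^\circ\|^2$ and telescoping gives

$$2\alpha(1-p_0)\eta\sum_{k=1}^T\big(\mathbb EL(\mu_{kK-1})-L(w^\circ)\big)\le\|w^\circ\|^2+CT\eta^2\beta .$$

By (1) and Lemma 1(a), replacing $\mu_{kK-1}$ by $W_{kK-1}$ costs at most $C\sigma\eta\rho^K$. ∎

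For a $(\gamma,\sigma,\varepsilon)$-regular data set with $\sigma\ge\gamma$ and $\varepsilon\le1$, take $\lambda=\varepsilon\gamma^2$ in Theorem 1 or $\eta=\varepsilon/(2C\beta)$ in Theorem 2. The expected error, averaged over the indicated cycles, is then at most $2\varepsilon$ within

$$O\big(K\beta/(\varepsilon\gamma)^2\big)$$

cycles. The choices $K=1$ and $K=\lceil50\log(2/\sigma)\rceil$ give the upper bounds for merging in Table I. The upper bound for a single walk is the standard stochastic subgradient bound.

## VI. Lower Bounds

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer, and let $4\gamma\le\sigma\le1$. In this section $n$ is a multiple of $10/\varepsilon$, and the positive constants $c,C$ depend only on $\varepsilon$. A *weighted vote* is a combination of models with fixed nonnegative coefficients. It includes WB1, and averaging over nodes or over time.

### A. The Data Set

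Let $\delta=1/1000$, and choose an integer $j$ with $(1-\varepsilon/2)^j\le\delta$. Put

$$J=jK,\qquad D=\lceil\sigma^{-2}\rceil\, j\,2^{J+4}/\delta .$$

For $n\ge CD$ there is a set $\Xi=-\Xi$ of $\varepsilon n/5$ vectors of norm $1/2$ in $\mathbb R^D$ such that, for uniform $\xi\in\Xi$,

$$\mathbb E\,\xi\xi^T\preceq\frac I{2D},\qquad \Pr\big(\langle e,\xi\rangle\in H\big)\le|H|\sqrt D+\delta \tag{4}$$

for every unit vector $e$ and every interval $H$.

To construct it, draw half of the vectors independently from the sphere of radius 1/2 and add their negatives. The spherical distribution has covariance $I/(4D)$, and its one-dimensional marginals have density at most $\sqrt D$. With at least $CD$ samples, the empirical second moment is at most twice the true one with probability at least 0.9. With the same probability, the empirical measures of all slabs are accurate within $\delta$, since slabs have VC dimension $O(D)$. Both facts are standard [14].

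The records are $z=(s,\xi)\in\mathbb R^2\times\mathbb R^D$. Every $\xi\in\Xi$ occurs in $5/\varepsilon$ records, whose signal parts $s$ have the following proportions.

| Signal part | Proportion | $\chi=-\langle s,s_-\rangle/\gamma^2$ |
|---|---|---|
| $s_+=(\gamma,3\gamma)$ | $4(1-\varepsilon)/5$ | $8$ |
| $s_-=(\gamma,-3\gamma)$ | $(1-\varepsilon)/5$ | $-10$ |
| $s_0=(0,0)$ | $\varepsilon$ | $0$ |

We have $\|z\|^2\le10\gamma^2+1/4\le1$. The second moment matrix is block diagonal, with norm at most $\max\{10\gamma^2,1/(2D)\}\le\sigma^2$. The model $w^\circ=((1/\gamma,0),0)$ has loss $\varepsilon$. Hence the data set is $(\gamma,\sigma,\varepsilon)$-regular.

Write a model as $w=(a,u)$, and let $X(w)=-\langle a,s_-\rangle/\gamma^2$. If $X(w)>0$, then the symmetry of $\Xi$ implies that $w$ misclassifies at least half of the $s_-$ records. Consequently, for a random model and a constant $M>0$,

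$$X\le8M\ \text{ and }\ \mathbb EX\ge M\quad\Longrightarrow\quad\mathbb E[\text{error}]\ge\frac18\cdot\frac{0.99}{10}>0.012 . \tag{5}$$

An update with step $\eta$ adds $\eta\psi\chi$ to $X$. Fix a model with $|\langle a,s\rangle|\le h$ for all three signal parts. For a uniform record, we claim that

$$\mathbb E\big[\psi(\langle w,z\rangle)\chi\big]\ge1.089-10\Delta,\qquad \Delta=\min\Big\{1,\ \delta+\frac{h\sqrt D}{\|u\|}\Big\}, \tag{6}$$

where $\Delta$ may be taken to be zero if $h=0$.

Indeed, symmetry gives $\mathbb E\psi(\langle u,\xi\rangle)\ge1/4$. The variable $\chi$ is independent of $\xi$ and has mean $4.4(1-\varepsilon)\ge4.356$. The superlevel sets of $\psi$ are half-lines or trivial sets. So by (4), shifting its argument by at most $h$ changes its expectation by at most $\Delta$. This proves (6).

### B. Gossip Learning with Merging

The *history tree* of a model has that model at its root. Below each vertex are the two models merged to create it. The initial zero models are leaves and carry no record.

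**Theorem 3.** *Let $n\ge e^{CK}/\sigma^2$ and $T\le e^{-CK}\sigma/\gamma^2$. Run any rule of period $K$ on the data set above. Every weighted vote of models with counters at most $T$ has expected error greater than $0.012$ in each of the following settings:*

*(i) Communication uses perfect matching.*

*(ii) The communication pattern is fixed independently of the placement of the records, no history tree of a voting model visits a node twice, and $n\ge4^T/\delta$. Delays and losses may be arbitrary.*

We first show that every update, apart from the first ones, is made in the presence of noise. For a vertex $v$, write $z_v$ for its record, $(\bar a_v,\bar u_v)$ for its merged model, and $(a_v,u_v)$ for its updated model.

**Lemma 2.** *In either setting, let $v$ have a counter $t\ge2K$ divisible by $K$. After changing the joint distribution by at most $\delta$ in total variation, $z_v$ is uniform and independent of $(\bar a_v,\bar u_v)$, and*

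$$\Pr\big(\min\{\|\bar u_v\|,\|u_v\|\}<8^{-J-1}\eta_t\big)\le2\delta .$$

*In setting (i), this holds without an upper bound on $t$.*

*Proof.* We first arrange that the records at depths $0,\dots,J$ below $v$ are independent and uniform, and independent of the models at depth $J+1$.

In setting (ii), the tree contains fewer than $2^T$ records, drawn without replacement. Drawing them with replacement changes the distribution by at most $4^T/n\le\delta$.

In setting (i), label nodes by their records, and let $\pi_r(i)$ be the sender to $i$ in cycle $r$. The model created at $(r,i)$ merges those at $(r-1,\pi_r(i))$ and $(r-2,\pi_{r-1}(i))$. The label of $v$ is uniform and independent of $\pi_1,\dots,\pi_t$.

Condition on the permutations through cycle $r_0=\max\{0,t-2J-2\}$, and expand the history of $v$ back to the state after that cycle. This reveals $b<2^{2J+3}$ labels. While the labels are distinct, no permutation is queried twice at the same point. Every sequence of distinct labels therefore has probability at least $n^{-b}$. Thus the labels are within $b^2/n\le\delta$ of independent uniform labels. If $r_0>0$, vertices of depth at most $J$ belong to cycles at least $r_0+2$, so their labels select only their own records and no stored model. If $r_0=0$, all stored models are zero. In both cases we obtain the required independence.

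Now follow a path down from $v$ along which the counter decreases by one at each step. Consider its update vertices at depths $K,2K,\dots,jK$, as far as they exist. Given everything below it, each has probability at least $\varepsilon/2$ of drawing signal part $s_0$ and $\langle\bar u,\xi\rangle\le0$. In that case its value of $\psi$ is at least $1/2$. A vertex with counter $K$ always has $\psi\ge1/2$, since its merged model is zero. So with probability at least $1-\delta$, one of these vertices has $\psi\ge1/2$.

Both $\bar u_v$ and $u_v$ are linear combinations of the vectors $\xi$ at depths at most $J$ and the noise parts of the models at depth $J+1$. There are fewer than $2^{J+2}$ such vectors. In both combinations, the vector $\xi$ of the vertex just found has coefficient at least

$$4^{-J}2^{-j}\eta_t/2\ge8^{-J}\eta_t/2 .$$

Each of the at most $j$ candidate vectors is independent of all the other vectors in the list. By (4), its projection onto their span has expected squared norm at most $2^{J+1}/D$. By Markov's inequality, its distance from that span is less than $1/4$ with probability at most $2^{J+4}/D$. A union bound over the candidates costs at most $\delta$. Outside the two exceptional events, both norms are at least $8^{-J}\eta_t/8$. ∎

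*Proof of Theorem 3.* In either setting the shape of a history tree is fixed. Consider one with root $o$, and let $\eta_v$ be the step size at vertex $v$. Define $M_v=0$ at the leaves and

$$M_v=(1-\lambda\eta_v)\bar M_v+\eta_v$$

elsewhere, where $\bar M_v$ is the average of $M$ over the two models merged at $v$. Let $\omega_v\ge0$ be the product of the factors $(1-\lambda\eta)/2$ over the vertices strictly above $v$. Unrolling the recursion gives

$$X(w_o)=\sum_v\omega_v\eta_v\psi_v\chi_v,\qquad M_o=\sum_v\omega_v\eta_v .$$

In particular, $X(w_o)\le8M_o$. Vertices of equal depth have disjoint subtrees, and non-leaf vertices occupy at most $T$ depths. Therefore

$$\sum_v\omega_vM_v\le TM_o. \tag{7}$$

At an update vertex with counter $K$, the merged model is zero, and (6) gives $\mathbb E\psi_v\chi_v\ge1.089$.

At a later update vertex, $\bar a_v$ is a nonnegative combination of signal parts with total coefficient at most $\bar M_v\le2M_v$. This holds for every assignment of records, including the modified one of Lemma 2. We may thus use $h=20\gamma^2M_v$ in (6). Since $\psi_v\chi_v\in[-10,8]$, Lemma 2 yields

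$$\begin{aligned}
\eta_v\,\mathbb E\psi_v\chi_v&\ge(1.089-30\delta-18\delta)\eta_v-200\cdot8^{J+1}\sqrt D\,\gamma^2M_v\\
&\ge1.04\,\eta_v-e^{C'K}\frac{\gamma^2}\sigma M_v ,
\end{aligned}$$

where $C'$ depends only on $\varepsilon$. Summing with the weights $\omega_v$ and using (7),

$$\mathbb EX(w_o)\ge\big(1.04-e^{C'K}T\gamma^2/\sigma\big)M_o\ge M_o$$

when $C$ is large enough.

The inequalities $X\le8M$ and $\mathbb EX\ge M$ are preserved by nonnegative combinations, so (5) applies to any weighted vote. If the combined $M$ is zero, the vote is the zero model and has error one. ∎

Setting (ii) covers uniform sampling in large networks. The messages of the first $T$ cycles form a random multigraph with at most $T$ independent uniform outgoing edges per node. The neighborhood of radius $T$ of a given node is a tree with probability tending to one as $n\to\infty$. On that event, none of the node's history trees repeats a node. Its models and their weighted votes therefore have expected error above $0.01$ for all sufficiently large $n$.

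For $K=1$, Theorem 3 gives the lower bound $\Omega(\sigma/\gamma^2)$ in Table I. For general $K$, it shows that reaching $O(\sigma^2\log(2/\sigma)/\gamma^2)$ cycles requires $K=\Omega(\log(1/\sigma))$.

The same data set shows that the rate of Theorem 1 for P2PegasosMU is tight.

**Theorem 4.** *Let $0<\lambda\le\sigma^2/160$, and let $n\ge C/\sigma^2$ be a multiple of $1000$. There is a data set satisfying the assumptions of Section II on which P2PegasosMU with perfect matching has*

$$\mathbb Ef(W_t)-f(w^\star)\ge\frac{c\,\sigma}{\lambda t}\qquad\text{for every }t\ge2 .$$

*Proof.* Take $K=1$, $\varepsilon=1/100$ and $\gamma=\sqrt{10\lambda}$. Assign $\kappa=1$ to the $s_0$ records, and $\kappa=0.05/\Pr(s_\pm)$ to the $s_\pm$ records. Then $\kappa\in[0,1]$ and $\mathbb E[\kappa z]=\lambda w^\circ$. With expectations over a uniform record, write

$$f(w)=\Big(\frac\lambda2\|w\|^2+\mathbb E\,\kappa(1-\langle w,z\rangle)\Big)+\mathbb E\big[\ell(w)-\kappa(1-\langle w,z\rangle)\big].$$

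The first part is minimized at $w^\circ$. The second has a nonnegative integrand that vanishes at $w^\circ$. Hence $w^\star=w^\circ$.

On the $s_-$ records, $\kappa\in[1/4,3/4]$, so that integrand is at least $|1-\langle w,z\rangle|/4$. By (4), at least a fraction $1/2-\delta$ of these records have $|1-\langle w,z\rangle|\ge\|u\|/(4\sqrt D)$. Thus $f(w)-f(w^\star)\ge c\sigma\|u\|$. By Lemma 2, the noise part of $W_t$ has norm at least $c/(\lambda t)$ with probability at least $1-3\delta$. ∎

### C. Weighted Bagging

We now remove merging. A walk starts at zero and repeatedly applies line 3 of Algorithm 1 to its own model, using independent uniform records. Its step sizes may vary arbitrarily, subject to $0\le\eta_t$ and $\lambda\eta_t\le1$.

**Theorem 5.** *For $n\ge C/\gamma^4$ there is a $(\gamma,4\gamma,\varepsilon)$-regular data set on which every weighted vote of any number of walks, each of length at most $T\le c/\gamma^2$, has expected error greater than $0.012$.*

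*Proof.* Use the construction with $K=1$ and $\sigma=4\gamma$, so that $D=\Theta(1/\gamma^2)$. We require one further property of $\Xi$: a matrix whose $\lfloor D/16\rfloor$ columns are drawn independently from $\Xi$ has smallest singular value at least $1/4$, with probability at least $1-\delta$.

A standard Gaussian $D\times r$ matrix has smallest singular value at least $\sqrt D-\sqrt r-x$ with probability at least $1-e^{-x^2/2}$ [15]. Take $x=0.1\sqrt D$ and rescale the columns, whose norms are all at most $1.1\sqrt D$ except with exponentially small probability. This proves the property for independent spherical columns of norm $1/2$, with failure probability below $\delta/20$ for our $D$.

When $n\ge CD^2$, the draws from $\Xi$ use distinct pairs $\pm\xi$ except with probability $\delta/20$. By Markov's inequality, the random set $\Xi$ has the required property with probability at least $0.9$. We can therefore choose it to satisfy (4) as well.

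For small enough $c$ we have $T\le D/16$. Before any step, the model of a walk has the form $\sum_r b_r(s_r,\xi_r)$, with fewer than $T$ terms and all $b_r\ge0$. With probability at least $1-\delta$, whatever the coefficients are,

$$h:=10\gamma^2\sum_rb_r\le10\gamma^2\sqrt T\,\|b\|\le40\gamma^2\sqrt T\,\|u\| .$$

The next record is independent of the model, so (6) gives

$$\mathbb E\psi\chi\ge1.089-10\big(2\delta+40\gamma^2\sqrt{TD}\big)\ge1$$

for small enough $c$. Unroll each walk as in the proof of Theorem 3, now without the factors $1/2$. This gives $X\le8M$ and $\mathbb EX\ge M$ for every walk, and hence for every weighted vote. Now apply (5). ∎

On this data set, P2PegasosMU with perfect matching reaches expected error $2\varepsilon$ in $O(1/\gamma)$ cycles by Theorem 1. WB1 needs $\Omega(1/\gamma^2)$ cycles to reach error $0.012$, however many models vote. The data set is also $(\gamma,\sigma,\varepsilon)$-regular for every $\sigma\in[4\gamma,1]$, which completes Table I.

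## VII. Conclusions

For bounded monotone updates made at every visit, with steps that at most double, merging improves the worst-case number of cycles by a factor of order exactly $1/\sigma$. Weighted voting over independent walks gives no such improvement. The benefit of merging therefore goes beyond imitating an ensemble: it reduces the noise in the models at which later gradients are evaluated. Periodic pauses reduce this noise further and raise the gain to $1/\sigma^2$, up to a logarithmic factor, with the same message size.

Our upper bounds assume synchronous cycles, and our lower bound for uniform sampling uses networks exponentially large in the number of cycles. Removing these restrictions remains open, as does extending the lower bounds to unweighted majority voting.
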